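# A Short Convergence Proof for Weakly Coupled Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of El Shar and Jiang's theorem that *weakly coupled Q-learning* (WCQL) converges almost surely. WCQL is Q-learning in which the iterates are capped by a learned Lagrangian bound. Adding the tail of a convergent martingale series to the error cancels the sampling noise exactly. The rest is one inequality about the distance from a point to an interval, which handles the cap and yields both boundedness and convergence. The same argument covers the subagents, the budget estimate, and the main agent. We assume neither the convergence of Q-learning nor any stochastic approximation theorem. The only probabilistic result used is that a martingale bounded in $L^2$ converges almost surely.

## 1 Introduction

Reinforcement learning is expensive when the state and action spaces are large, so it pays to use any known structure. A *weakly coupled Markov decision process* (WCMDP) is a collection of small problems whose actions draw on a common budget. Putting a price on the budget separates the problems and gives an upper bound on the optimal action value $Q^*$. The WCQL algorithm of El Shar and Jiang [5] learns this bound from data and uses it to cap a Q-learning iteration. Their main theorem states that the capped iterates converge to $Q^*$.

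The proof in [5] imports the convergence of Q-learning, a stochastic approximation theorem for the budget estimate, an a priori bound on the iterates, and two results on averaged noise. It then treats the cap by two nested inductions involving three auxiliary sequences. We replace all of this with a direct argument of about a page.

**Main contributions.**

1. We prove that Q-learning converges under any caps whose lower limit is at least $Q^*$ (Proposition 2). The proof consists of one change of variables and one inequality, used twice.
2. We obtain all three parts of the theorem of [5] by applying this proposition three times (Theorem 1). The duality bound that connects the applications is also proved in full. Initial tables are arbitrary, learning rates may be random, and the cap may be applied on any schedule.

## 2 Related Literature

**Weakly coupled MDPs.** The Lagrangian bound is classical; see Hawkins [6] and Adelman and Mersereau [1]. Its action-value form is Proposition 1 of [5]. We reprove it by the standard comparison argument for Bellman equations.

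**Convergence of Q-learning.** Watkins and Dayan [13] construct an auxiliary "action-replay" MDP. Regehr and Ayoub [9] give an elementary account of that proof, taking the Robbins–Monro theorem as given. The proofs in [3, 7, 11] go through asynchronous stochastic approximation. More recently, Zhang [15] formalizes a proof based on the Robbins–Siegmund theorem, and the survey [2] uses martingale convergence to control a reweighted noise sum.

The closest arguments to ours are those of Szepesvári and Littman [10] and Wainwright [12], from which we take the idea of evaluating the noise at $Q^*$ instead of at the current iterate. Both compare Q-learning with a second stochastic recursion, which needs its own analysis. We avoid that recursion by adding a tail sum of the noise to the iterate, a device from the perturbed-state method of Kushner and Yin [8]. Our final $\limsup$ step is a compressed form of the shrinking-box argument in [3, 11]. None of these devices is new. Our contribution is to combine them so that a single inequality gives boundedness and convergence, with or without a cap.

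**Projections in Q-learning.** El Shar and Jiang had earlier proved convergence of Q-learning projected onto learned information-relaxation bounds [4]. The proof in [5] is the only earlier one we know for WCQL.

## 3 Preliminaries

This section fixes the model and states the duality bound. Proofs are collected in Appendix A. We write $\|\cdot\|$ for the maximum norm and $a\wedge b=\min\{a,b\}$.

### 3.1 Weakly Coupled MDPs

We work in the tabular setting of [5], so all state and action sets are finite. There are $N$ subproblems. A state is $s=(x_1,\dots,x_N,w)\in\mathcal S$, where $w\in\mathcal W$ is exogenous, and subproblem $i$ sees $s_i=(x_i,w)\in\mathcal S_i$. An action is $a\in\mathcal A=\prod_i\mathcal A_i$. The discount factor is $\gamma\in[0,1)$, and the reward and transition law are

$$r(s,a)=\sum_i r_i(s_i,a_i),\qquad P(s'\mid s,a)=q(w'\mid w)\prod_i p_i(x_i'\mid x_i,a_i).$$

Given vectors $d(s_i,a_i),\,b(w)\in\mathbb R^L$, the feasible actions at $s$ form the nonempty set

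$$\mathcal A(s)=\Big\{a\in\mathcal A:\ \sum_i d(s_i,a_i)\le b(w)\Big\}.$$

### 3.2 Q-learning

The following notation applies to any finite MDP. Let $\mathcal Z=\{(s,a):a\in\mathcal A(s)\}$. For a table $f$ on $\mathcal Z$, put $Mf(s)=\max_{a\in\mathcal A(s)}f(s,a)$. Evaluating at a maximizer for $f$ shows that

$$Mf(s)-Mg(s)\le\max_{\mathcal Z}(f-g),\qquad\text{and so}\qquad |Mf(s)-Mg(s)|\le\|f-g\|. \tag{1}$$

The optimal action-value function solves the Bellman equation

$$Q^*(z)=r(z)+\gamma\,\mathbb E\big[MQ^*(s')\big],\qquad s'\sim P(\cdot\mid z). \tag{2}$$

By (1) the right side is a contraction, so there is exactly one solution.

At iteration $n$, the learner visits a pair $z_n\in\mathcal Z$ and chooses learning rates $\alpha_n(z)\ge0$, with the usual convention that $\alpha_n(z)=0$ for $z\ne z_n$. Let $\mathcal F_n$ be the history up to and including these choices. The learner then observes a next state $s_n'$, whose law given $\mathcal F_n$ is $P(\cdot\mid z_n)$. Given caps $U_n:\mathcal Z\to(-\infty,\infty]$, *capped Q-learning* is the iteration

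$$Q_{n+1}(z)=U_{n+1}(z)\wedge\Big(Q_n(z)+\alpha_n(z)\big[r(z)+\gamma MQ_n(s_n')-Q_n(z)\big]\Big). \tag{3}$$

Ordinary Q-learning is the case $U_n\equiv\infty$.

### 3.3 Lagrangian Relaxation

For $\lambda\in\mathbb R^L_+$, define $Q_i^\lambda$ and the discounted budget $B$ by

$$Q_i^\lambda(s_i,a_i)=r_i(s_i,a_i)-\lambda^\top d(s_i,a_i)+\gamma\,\mathbb E\Big[\max_{a_i'\in\mathcal A_i}Q_i^\lambda(s_i',a_i')\Big], \tag{4}$$

$$B(w)=b(w)+\gamma\,\mathbb E\big[B(w')\big]. \tag{5}$$

Equation (4) is the Bellman equation of subproblem $i$ with reward $r_i-\lambda^\top d$. Each coordinate of (5) is the Bellman equation of an MDP on $\mathcal W$ with a single action. Set

$$Q^\lambda(s,a)=\lambda^\top B(w)+\sum_i Q_i^\lambda(s_i,a_i).$$

**Proposition 1 (Weak duality).** *For every $\lambda\ge0$, we have $Q^\lambda\ge Q^*$ on $\mathcal Z$.*

## 4 Weakly Coupled Q-learning

We now recall the algorithm of [5] and state its convergence theorem.

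### 4.1 Setup

The algorithm takes a finite nonempty set $\Lambda\subset\mathbb R^L_+$ of multipliers and arbitrary real initial tables. It samples the WCMDP as in Section 3.2. The first assumption serves only to make the algorithm executable.

**Assumption 1.** In state $s$, the agent observes $b(w)$ and each $d(s_i,\cdot)$, and therefore knows $\mathcal A(s)$.

### 4.2 Algorithm Description

Write $(s,a,s')$ for the transition at iteration $n$. WCQL makes three updates, with nonnegative $\mathcal F_n$-measurable rates $\beta_n,\eta_n,\alpha_n$ that vanish at unvisited entries.

**Subagents.** For each $i$ and each $\lambda\in\Lambda$,

$$Q^\lambda_{i,n+1}(s_i,a_i)=Q^\lambda_{i,n}(s_i,a_i)+\beta_n(s_i,a_i)\Big[r_i(s_i,a_i)-\lambda^\top d(s_i,a_i)+\gamma\max_{a_i'\in\mathcal A_i}Q^\lambda_{i,n}(s_i',a_i')-Q^\lambda_{i,n}(s_i,a_i)\Big].$$

**Lagrangian bounds.** The budget estimate is updated by

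$$B_{n+1}(w)=B_n(w)+\eta_n(w)\big[b(w)+\gamma B_n(w')-B_n(w)\big].$$

The estimate of $Q^\lambda$ is then $Q^\lambda_{n+1}=\lambda^\top B_{n+1}+\sum_iQ^\lambda_{i,n+1}$.

**Main agent.** The main table $Q_n'$ follows (3), with

$$U_{n+1}(z)=\min_{\lambda\in\Lambda}Q^\lambda_{n+1}(z)$$

at the entries projected at iteration $n$, and $U_{n+1}(z)=\infty$ at the others. The projected entries may be the visited pair, all pairs, or any other set.

### 4.3 Convergence Analysis

The learning rates satisfy the same conditions as in [5].

**Assumption 2.** With probability one,

$$\sum_n\alpha_n(z)=\infty\quad\text{and}\quad\sum_n\alpha_n(z)^2<\infty\qquad\text{for all }z\in\mathcal Z. \tag{6}$$

The same holds for $\beta_n$ on each $\mathcal S_i\times\mathcal A_i$ and for $\eta_n$ on $\mathcal W$.

Since rates vanish at unvisited entries, (6) includes the requirement that every feasible pair be visited infinitely often. All three updates are instances of (3), so one result covers them.

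**Proposition 2 (Capped Q-learning).** *Consider (3) in any finite MDP, from any initial table. Suppose that, with probability one, (6) holds and $\liminf_nU_n(z)\ge Q^*(z)$ for all $z\in\mathcal Z$. Then $Q_n\to Q^*$ with probability one.*

**Theorem 1 (El Shar and Jiang [5, Theorem 1]).** *Under Assumptions 1 and 2, almost surely:*

*(i) $Q^\lambda_{i,n}\to Q_i^\lambda$ on $\mathcal S_i\times\mathcal A_i$, for every $i$ and $\lambda\in\Lambda$;*

*(ii) $Q_n^\lambda\to Q^\lambda$ on $\mathcal S\times\mathcal A$, and the limit is at least $Q^*$ on $\mathcal Z$, for every $\lambda\in\Lambda$;*

*(iii) $Q_n'\to Q^*$ on $\mathcal Z$.*

In [5], both the visitation assumption and the conclusions are written with $\mathcal S\times\mathcal A$ in place of $\mathcal Z$. The agent plays only feasible actions, so that assumption, read literally, forces $\mathcal Z=\mathcal S\times\mathcal A$. Theorem 1 therefore contains the literal statement, and it also covers the intended case in which some actions are infeasible. Appendix B shows that the comparisons with $Q^*$ can fail at infeasible pairs.

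## 5 Conclusion

The convergence of WCQL follows from weak duality, $L^2$ martingale convergence, and an elementary inequality on the real line. The cap adds only one observation to the proof for ordinary Q-learning: a cap that is at least $-c$ cannot move a point farther from $[-c,c]$.

## Appendix A: Proofs

We use one theorem from probability: *a martingale $(X_n)$ with $\sup_n\mathbb E[X_n^2]<\infty$ converges almost surely to a finite limit* [14, Section 12.1].

### A.1 Proof of Proposition 1

Sum (4) over $i$ and add $\lambda^\top$ times (5). Since $\mathcal A$ is a product, the sum of the maxima is the maximum of the sum, so

$$Q^\lambda(s,a)=r(s,a)+\lambda^\top\Big[b(w)-\sum_id(s_i,a_i)\Big]+\gamma\,\mathbb E\Big[\max_{a'\in\mathcal A}Q^\lambda(s',a')\Big].$$

For $(s,a)\in\mathcal Z$ the middle term is nonnegative. Restricting the maximum to $\mathcal A(s')$ then gives

$$Q^\lambda(s,a)\ge r(s,a)+\gamma\,\mathbb E\big[MQ^\lambda(s')\big].$$

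Subtract this from (2). By (1), the number $\Delta=\max_{\mathcal Z}(Q^*-Q^\lambda)$ satisfies $\Delta\le\gamma\Delta$. Hence $\Delta\le0$. ∎

### A.2 Proof of Proposition 2

**Step 1: Cancel the noise.** Let

$$\xi_n=r(z_n)+\gamma MQ^*(s_n')-Q^*(z_n).$$

The MDP is finite, so $|\xi_n|\le C$ for a constant $C$. By (2), $\mathbb E[\xi_n\mid\mathcal F_n]=0$.

Fix $z$ and a positive integer $K$, and let $I_n$ be the indicator of the $\mathcal F_n$-measurable event $\sum_{k\le n}\alpha_k(z)^2\le K$. The partial sums of $\sum_nI_n\alpha_n(z)\xi_n$ form a martingale with second moments at most $C^2K$, so they converge almost surely. By (6), on almost every path some $K$ makes every $I_n$ equal to $1$. Thus, almost surely, the tails

$$T_n(z)=\sum_{k\ge n}\alpha_k(z)\,\xi_k$$

exist and tend to $0$ for all $z$. Fix a path on which this and the hypotheses hold. The rest of the proof is deterministic.

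Put $e_n=Q_n-Q^*+T_n$. It suffices to show that $e_n\to0$. Add $T_{n+1}(z)-Q^*(z)$ to both sides of (3) and use $T_{n+1}(z)=T_n(z)-\alpha_n(z)\xi_n$. This gives

$$e_{n+1}(z)=v_n(z)\wedge\big[(1-\alpha_n(z))\,e_n(z)+\alpha_n(z)\,g_n(z)\big], \tag{7}$$

where

$$g_n(z)=\gamma\big[MQ_n(s_n')-MQ^*(s_n')\big]+T_n(z),\qquad v_n=U_{n+1}-Q^*+T_{n+1}.$$

Indeed, for $z\neq z_n$ the rate is zero, and for $z=z_n$ we have $r(z)+\gamma MQ_n(s_n')-Q_n(z)-\xi_n=g_n(z)-e_n(z)$.

By (1), $\|g_n\|\le\gamma\|e_n\|+2\|T_n\|$. By hypothesis, $\liminf_nv_n(z)\ge0$. Since $\mathcal Z$ is finite, there are numbers $\delta_n\ge0$ with $\delta_n\to0$ such that, for all $z$,

$$|g_n(z)|\le\gamma\|e_n\|+\delta_n\qquad\text{and}\qquad v_n(z)\ge-\delta_n. \tag{8}$$

The rates tend to $0$ by (6). Choose $m$ so that $\alpha_n(z)\le1$ and $\delta_n\le1-\gamma$ for all $n\ge m$ and all $z$.

**Step 2: One inequality.** Let $D_c(x)=\max\{|x|-c,0\}$ be the distance from $x$ to $[-c,c]$. For $n\ge m$ and all $z$,

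$$c\ge\gamma\|e_n\|+\delta_n\quad\Longrightarrow\quad D_c\big(e_{n+1}(z)\big)\le(1-\alpha_n(z))\,D_c\big(e_n(z)\big). \tag{9}$$

To see this, note that (8) gives $D_c(g_n(z))=0$. By convexity of $D_c$, the bracket in (7) satisfies the bound in (9). Taking the minimum with $v_n(z)$ cannot increase $D_c$, because $v_n(z)\ge-c$ and $D_c$ is nondecreasing on $[-c,\infty)$.

**Step 3: Use it twice.** First take $c=\max\{1,\|e_m\|\}$. If $n\ge m$ and $\|e_n\|\le c$, then $\gamma\|e_n\|+\delta_n\le c$, so (9) gives $\|e_{n+1}\|\le c$. Hence $\rho=\limsup_n\|e_n\|$ is finite.

Now take any $c>\gamma\rho$. Then (9) applies for all large $n$. Since $1-\alpha\le\exp(-\alpha)$ and $\sum_n\alpha_n(z)=\infty$, it gives $D_c(e_n(z))\to0$ for each of the finitely many $z$. Thus $\rho\le c$. Letting $c$ decrease to $\gamma\rho$ yields $\rho\le\gamma\rho$, so $\rho=0$. ∎

### A.3 Proof of Theorem 1

**Parts (i) and (ii).** Given $\mathcal F_n$, the next state of subproblem $i$ has law $p_i(\cdot\mid x_i,a_i)\,q(\cdot\mid w)$, and the next exogenous state has law $q(\cdot\mid w)$. So each subagent runs (3) with infinite caps on the MDP of (4), and each coordinate of $B_n$ does the same on the corresponding MDP of (5). There are finitely many such recursions. By Proposition 2, almost surely $Q^\lambda_{i,n}\to Q_i^\lambda$ for all $i$ and $\lambda\in\Lambda$, and $B_n\to B$. Summing gives $Q_n^\lambda\to Q^\lambda$, and Proposition 1 completes (ii).

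**Part (iii).** The main agent's caps satisfy $U_n\ge\min_{\lambda\in\Lambda}Q_n^\lambda$. Since $\Lambda$ is finite, part (ii) gives $\liminf_nU_n\ge Q^*$ on $\mathcal Z$ almost surely. Proposition 2 now gives $Q_n'\to Q^*$. ∎

## Appendix B: Limitations

**Infeasible pairs.** The restriction to $\mathcal Z$ in Theorem 1 is necessary. Take one subproblem with one state, $\mathcal A=\{0,1\}$, $r=0$, $d(a)=a$, $b=0$, and $\Lambda=\{1\}$. Extending (2) to both actions gives $Q^*=0$, whereas $Q^\lambda(a)=-a$. The inequality in (ii) therefore fails at the infeasible action $a=1$. Even if that action were sampled and projected infinitely often, a cap tending to $-1$ would rule out (iii) there.

**Bounds on the iterates.** Step 3 gives a bound that depends on the sample path. The bound $\|Q_n'\|\le\|r\|/(1-\gamma)$ quoted in the proof in [5] need not hold under a learned cap, even from zero initial tables. With one subproblem, one state, one action, $r=0$, $d=b=1$, $\Lambda=\{1\}$, $\beta_0=1$, and $\eta_0=1/2$, the first update gives $Q_1'=-1/2$. Our proof does not use that bound.

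**Scope.** Like the theorem in [5], our result is asymptotic and tabular. It gives no convergence rate and no guarantee for the neural-network version of the algorithm.
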